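# Blocked Trees Without Greediness: A Muller–Schupp Theorem for Connected Existential Rules in Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjunctive query entailment under existential rules is decidable whenever there is a universal model of finite treewidth. For *greedy* sets of rules (gbts), Rudolph, Thomazo, Baget and Mugnier showed that such a model also has a finite representation, called a full blocked tree. We study whether this representation depends on greediness.

Our main result concerns knowledge bases with a ground fact and connected, constant-free rules, possibly with equality, that have a finitely universal model of bounded degree. Such a knowledge base has a unique core. We prove that the following are equivalent: the core has finite treewidth, it is generated by a blocked tree, its monadic second-order theory is decidable, and the knowledge base is query-equivalent to a greedy one. Nothing is assumed about the chase.

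We add two results for equality-free rules, with no restriction on connectivity or degree. If some chase sequence yields a model of finite treewidth, a full blocked tree can be computed. If finite treewidth is only required of some universal model, neither a full blocked tree nor a treewidth bound can be computed, even for a fixed rule set. Whether a full blocked tree always exists in this last case remains open.

## 1 Introduction

Existential rules express ontological knowledge that is taken into account when data are queried. Because they can assert the existence of unknown individuals, forward chaining (the *chase*) may run forever, and query entailment is undecidable in general. Many decidable fragments rely on the same property: the derived facts form a structure of bounded treewidth (Calì, Gottlob, & Kifer, 2013). Rule sets with this property are called *bounded-treewidth sets* (bts).

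The decidability proof for bts searches for a countermodel to each query separately and does not describe the canonical model. Rudolph, Thomazo, Baget, and Mugnier (2014) obtained such a description for the subclass gbts, in which a tree decomposition can be built along with each derivation. Their algorithm computes a finite *full blocked tree*, independent of the query, whose unfolding is a universal model. Entailment from a fixed gbts knowledge base is then in NP.

The name bts has since been used for wider classes. One may ask that *some* chase sequence have bounded treewidth (Baget, Mugnier, & Rudolph, 2023), or merely that some universal model have finite treewidth (Ostropolski-Nalewaja & Thomazo, 2026). In the latter case, the chase need not be tree-like at all.

**Example 1.** Let $F=\{\mathit{first}(c),\mathit{test}(c)\}$ and consider the rules below. Variables that occur only in a head are existentially quantified.

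- $R_1=\mathit{test}(x)\to \mathit{job}(x,s)\wedge \mathit{at}(s,x)$
- $R_2=\mathit{at}(s,x)\wedge \mathit{next}(y,x)\to \mathit{at}(t,y)\wedge \mathit{up}(s,t)$
- $R_3=\mathit{at}(s,x)\wedge \mathit{first}(x)\to \mathit{done}(s)$
- $R_4=\mathit{up}(s,t)\wedge \mathit{done}(t)\to \mathit{done}(s)$
- $R_5=\mathit{job}(x,s)\wedge \mathit{done}(s)\to \mathit{next}(x,y)\wedge \mathit{test}(y)$
- $R_6=\mathit{job}(x,s)\wedge \mathit{done}(s)\wedge \mathit{next}(y,x)\wedge \mathit{job}(y,t)\to \mathit{up}(s,t)$

Every derivation that yields a model builds an infinite *next*-path $c=x_0,x_1,\dots$ Before $x_{n+1}$ can be created, $R_1$ and $R_2$ must create a fresh chain adjacent to all of $x_0,\dots,x_n$. These chains give arbitrarily large complete bipartite minors, so the treewidth is infinite.

However, $R_6$ makes each chain redundant once it has been used. The terms $x_n$, with one job $s_n$ each, already form a universal model. It is a ladder of treewidth 2 and degree 3.

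The ladder is periodic. Since the discarded part of a chase can carry out arbitrary computations, it is not clear that the remaining part must always be so simple. We therefore ask whether finite treewidth alone yields a full blocked tree. We make three contributions.

First, we answer the question positively for connected knowledge bases (Definition 4) that have a finitely universal model of bounded degree. Theorem 8 shows that, among these, finite treewidth is equivalent to each of the following: having a core generated by a blocked tree, having a core with decidable monadic second-order (MSO) theory, and being query-equivalent to a gbts knowledge base. Equality rules are allowed. For Cayley graphs of finitely presented groups, the equivalence of finite treewidth, finite representability and MSO decidability is due to Muller and Schupp (1985) and Kuske and Lohrey (2005). Our setting has no group symmetry, and witnesses of existential variables are not unique.

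Secondly, for arbitrary equality-free rules, we give an algorithm that computes a full blocked tree whenever some derivation yields a model of finite treewidth (Theorem 10). In both cases, entailment from a fixed knowledge base is in NP.

Thirdly, we show that no such algorithm exists for the widest definition of bts (Theorem 12).

| Hypothesis | Full blocked tree exists | Computable |
|---|---|---|
| All derivations are greedy | yes | yes |
| Some derivation yields a model of finite treewidth (no equality) | yes★ | yes★ |
| Connected, with finitely universal models of finite treewidth and of bounded degree | yes★ | not addressed |
| Some universal model has finite treewidth | open | no★ |

*Table 1: Existence and computability of full blocked trees. Starred entries are proved here.*

We thus fall short of a complete answer. Existence remains open when neither Theorem 8 nor Theorem 10 applies.

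**Paper Organization.** Section 2 fixes notation, and Section 3 defines blocked trees without reference to derivations. Section 4 proves the main theorem. Sections 5 and 6 contain the algorithm and the non-computability result. Earlier work is discussed in Section 7.

## 2 Preliminaries

Vocabularies are finite. A *term* is a constant or a variable, and a *structure* is a countable set of atoms. Facts and Boolean conjunctive queries (CQs) are finite structures. A *homomorphism* maps terms to terms, fixes constants and preserves atoms. A *section* of a homomorphism $h:I\to J$ is a homomorphism $s:J\to I$ with $h\circ s=\mathrm{id}_J$.

An *existential rule* has the form $B[\mathbf x,\mathbf y]\to\exists\mathbf z\,H[\mathbf y,\mathbf z]$, with body $B$, head $H$ and frontier $\mathbf y$. In Section 4 only, we also allow *equality rules* $B\to x=y$, where $x$ and $y$ occur in $B$. Distinct constants are never equal. A *knowledge base* (KB) is a pair $\mathcal K=(F,\mathcal R)$ of a fact and a finite rule set. A *model* of $\mathcal K$ is a structure to which $F$ maps and which satisfies $\mathcal R$. We write $\mathcal K\models Q$ if $Q$ maps to every model.

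A model is *universal* if it maps to every model. It is *finitely universal* if each of its finite subsets does, that is, if it satisfies exactly the entailed CQs. A KB $\mathcal K'$ is *query-equivalent* to $\mathcal K$ if both entail the same CQs over the vocabulary of $\mathcal K$.

A *derivation* starts from $F$ and applies existential rules one at a time, using fresh variables for the existential ones. It may be infinite. Its *result* is the union of its stages. If the result is a model, it is universal.

The *treewidth* of a structure is that of its primal graph, in which two terms are adjacent if they share an atom. A countable graph has treewidth at most $k$ if all its finite subgraphs do (Thomassen, 1989).

We need three facts about gbts from Rudolph et al. (2014). It contains all sets of *linear* rules, which are those with a single body atom. Every gbts KB has a universal model of finite treewidth. Entailment from a fixed gbts KB is in NP.

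From now on, labeled trees are rooted, have boundedly many ordered children per node, and carry labels from a finite alphabet. Such a tree is *regular* if it has finitely many subtrees up to isomorphism. We use two classical theorems.

- **(R)** Satisfiability of MSO sentences over labeled trees is decidable. From a satisfiable sentence, one can compute a regular tree satisfying it. Every regular tree has a decidable MSO theory (Rabin, 1969, 1972).
- **(U)** The *unfolding* of a rooted directed graph with labeled vertices and edges is the tree of its directed walks from the root. For every MSO sentence $\varphi$, there is an MSO sentence that holds in a graph exactly when $\varphi$ holds in its unfolding (Courcelle & Walukiewicz, 1998).

## 3 Blocked Trees for Arbitrary Sets of Rules

### 3.1 Definition

**Definition 1 (Code).** A *code* of width $m$ is a labeled tree in which each label specifies:

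- a set of at most $m$ *slots*;
- a partial injective *link* from these slots to those of the parent;
- a set of atoms over the slots and the constants.

The structure $[T]$ of a code $T$ is obtained by taking one variable for each slot of each node, identifying linked slots, and collecting all atoms.

Every coded structure has finite treewidth. Every structure of treewidth less than $m$ has a binary code of width $m$. A sentence about $[T]$ that quantifies over terms, sets of terms and sets of atoms translates effectively into an MSO sentence about $T$ (Courcelle, 1989).

**Definition 2 (Full Blocked Tree).** A structure is *regular* if it has a regular code. A *blocked tree* is a finite presentation of a regular code: a finite initial part in which each blocked leaf points to a non-blocked node with the same subtree. It is *full* for $\mathcal K$ if the coded structure is a finitely universal model of $\mathcal K$.

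The full blocked trees of Rudolph et al. (2014) also record rule applications. Definition 2 keeps only what is needed to answer queries.

### 3.2 A Translation into Linear Rules

**Property 1.** *From a full blocked tree for $\mathcal K$, one can compute a query-equivalent KB with linear rules. In particular, $\{Q\mid \mathcal K\models Q\}$ is in NP.*

*Proof.* For each non-blocked node $q$, take a fresh predicate $\mathit{bag}_q$ with one argument per slot. Add a rule with body $\mathit{bag}_q(\mathbf x)$. Its head contains the atoms of $q$ and one atom $\mathit{bag}_{q'}(\mathbf x')$ for each child, where $q'$ represents that child. In $\mathbf x'$, linked slots are filled from $\mathbf x$ and the others by fresh existential variables. The fact is the bag atom of the root.

The coded structure, together with its bag atoms, is a model of this KB and the result of a derivation. It is therefore universal, and both KBs entail exactly the CQs that map to the coded structure. ∎

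## 4 Cores of Bounded Degree

We first outline the argument. By Rabin's theorem, a KB with a model of finite treewidth has a regular model $M$. In general, $M$ satisfies too many queries. We need an MSO condition that forces $M$ to be universal and that holds in some model.

The condition we use says that *every homomorphism from a model to $M$ has a section*. The core satisfies it. Any $M$ satisfying it maps to the core, because the core maps to $M$. The difficulty is that the condition quantifies over other structures. We first show that the core decomposes into parts of bounded diameter. This lets us restrict the condition to homomorphisms that can be drawn in an unfolding of the code of $M$, where (U) applies.

### 4.1 Connected Knowledge Bases and Their Cores

**Definition 3 (Connected Rule).** A rule is *connected* if it contains no constant and no nullary atom, its body is non-empty with a connected primal graph, and the primal graph of its body and head together is connected.

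**Definition 4 (Connected KB).** A KB $(F,\mathcal R)$ is *connected* if $F$ is non-empty and ground, and all its existential and equality rules are connected.

Throughout this section, $\mathcal K$ is a connected KB that has a finitely universal model $U$ whose primal graph has bounded degree.

For a structure $I\supseteq F$, let $G(I)$ be its primal graph with the constants of $F$ made pairwise adjacent. Connectivity, distance and local finiteness refer to $G(I)$. The *depth* of a term is its distance to the set of constants of $F$. Homomorphisms increase neither distance nor depth.

As the rules are connected, the component of $U$ containing $F$ is again a finitely universal model. We may therefore assume that $U$ is connected.

**Property 2 (Compactness).** *Let $I\supseteq F$ be connected and $J\supseteq F$ locally finite. Let $E_1\subseteq E_2\subseteq\cdots$ be finite sets with union $I$, and let $g_n:E_n\to J$ be homomorphisms. Then some subsequence of $(g_n)$ is eventually constant on each term, and its limit is a homomorphism $I\to J$.*

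*Proof.* For a term $x$ and all large $n$, the set $E_n$ contains a fixed path from $x$ to a constant. So $g_n(x)$ lies in a fixed finite ball of $J$. A diagonal argument gives the subsequence, and its limit preserves every atom. ∎

In particular, a connected finitely universal model maps to every locally finite model.

**Property 3 (Core).** *$\mathcal K$ has a connected finitely universal model $C$ of bounded degree all of whose endomorphisms are automorphisms. It is unique up to isomorphism.*

*Proof.* Let $B_n$ be the finite set of terms of $U$ of depth at most $n$. Every endomorphism maps $B_n$ into itself. Hence any endomorphisms $f,g$ satisfy
$$|g(f(B_n))|\le\min(|f(B_n)|,|g(B_n)|).$$
By composition, a single endomorphism can minimize $|f(B_n)|$ for finitely many $n$ at once. By Property 2, some $f$ minimizes it for all $n$.

On each $B_n$, the sequence $(f^{j!})_j$ is eventually constant and idempotent. Its limit $e$ is an idempotent endomorphism that also minimizes every $|e(B_n)|$. Let $C=e(U)\subseteq U$.

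The structure $C$ is connected and has bounded degree. It inherits the equality rules from $U$. A body match in $C$ extends to a head match in $U$, which $e$ sends back to $C$. So $C$ is a model, and it is finitely universal.

Let $g$ be an endomorphism of $C$. It maps $e(B_n)$ into itself, and the minimality of $e$, compared with $g\circ e$, shows that it does so bijectively. Thus $g$ permutes $e(B_n)$ and the finitely many atoms over it. As this holds for all $n$, it is an automorphism.

Two models with the stated properties map to each other by Property 2. Both compositions are automorphisms, so the models are isomorphic. ∎

We call $C$ the *core* of $\mathcal K$. In Example 1, the core is the ladder.

**Example 2.** Consider a finite group presentation. Let $F=\{\mathit{node}(c)\}$. For each generator or inverse generator $a$, take the rules
$$\mathit{node}(x)\to a(x,y)\wedge\mathit{node}(y)\qquad\text{and}\qquad a(x,y)\wedge a(x,z)\to y=z.$$
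For each relator $a_1\cdots a_n$, including the words $aa^{-1}$, take $a_1(x_0,x_1)\wedge\dots\wedge a_n(x_{n-1},x_n)\to x_0=x_n$. This KB is connected, and its core is the Cayley graph.

**Property 4 (Splitting).** *If $N$ is a locally finite model, then every homomorphism $h:N\to C$ has a section.*

*Proof.* Property 2 gives a homomorphism $g:C\to N$. Then $h\circ g$ is an automorphism, and $g\circ(h\circ g)^{-1}$ is a section. ∎

### 4.2 The Shape of the Core

Let $\ell\ge 3$ bound the number of variables in a rule. We regard cycles as edge sets and add them modulo 2.

**Property 5 (Short Cycles).** *Every cycle of $G(C)$ is a finite sum of cycles of length at most $\ell$.*

*Proof.* Suppose not. By linear algebra, there is a map $\omega$ from edges to $\mathbb Z_2$ that sums to 0 on every cycle of length at most $\ell$ and to 1 on some cycle. Put $\omega(xx)=0$.

We build a double cover $N$ of $C$. Its terms are the pairs $(x,i)$, with $x$ a term of $C$ and $i\in\mathbb Z_2$. It contains $p((x_1,i_1),\dots,(x_n,i_n))$ whenever
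$$p(x_1,\dots,x_n)\in C\quad\text{and}\quad i_j+i_k=\omega(x_jx_k)\text{ for all }j,k.$$
Fix a constant $c_0$ of $F$. Identify each constant $c$ with $(c,\omega(c_0c))$, and regard all other pairs as variables. Since $\omega$ vanishes on triangles, $F\subseteq N$. The first projection is a homomorphism $N\to C$.

To see that $N$ satisfies the rules, let $\pi$ map a rule body to $N$. Its projection extends to an assignment $\pi'$ that satisfies the head in $C$. The image $Z$ of $\pi'$ has at most $\ell$ elements, so $\omega$ vanishes on every cycle within $Z$. There is therefore a map $\lambda:Z\to\mathbb Z_2$ with $\lambda(x)+\lambda(y)=\omega(xy)$ for all edges within $Z$.

Let $\pi''(v)=(\pi'(v),\lambda(\pi'(v)))$. Adding 1 to $\lambda$ if necessary, we may assume that $\pi''$ agrees with $\pi$ on one body variable. As the body is connected, they agree on all of them. By construction, $\pi''$ satisfies the head in $N$, whether it is a conjunction of atoms or an equality.

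Thus $N$ is a locally finite model. By Property 4, the projection has a section $x\mapsto(x,\sigma(x))$. Then $\omega(xy)=\sigma(x)+\sigma(y)$ on every edge, including those between constants. So $\omega$ vanishes on all cycles, a contradiction. ∎

Bags of an arbitrary tree decomposition may contain terms that are far apart. We next remove this defect.

**Definition 5 (Layered Code).** A *layered code* of format $(b,m)$ is a labeled tree with at most $b$ children per node. Each node *owns* between 1 and $m$ terms, which are numbered, and no term has two owners. The root owns the constants of $F$, in a fixed order, and the other nodes own variables. The label of a node gives the number of its terms and a set of atoms over the terms owned by it or its parent. The structure $[T]$ is the union of these sets.

The structure of a layered code is locally finite, and adjacent terms have equal or adjacent owners. A regular layered code yields a regular code in the sense of Definition 1: as slots of a node, take its own terms and those of its parent.

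**Property 6 (Layering).** *If $C$ has finite treewidth, then it has a layered code $T_C$ for which there is an integer $r$ such that any two terms with equal or adjacent owners are at distance at most $r$ in $G(C)$.*

*Proof.* Write $G=G(C)$.

*Step 1: $G$ has a tree decomposition with connected bags of bounded size.* Take a tree decomposition of finite width and replace each bag by its $\ell$-neighborhood. This gives a tree decomposition $(\beta_t)_t$. Its bags have bounded size because $G$ has bounded degree, and every cycle of length at most $\ell$ lies in a bag.

Define a graph $\Theta$ whose nodes are the pairs $(t,K)$, with $K$ a component of $G[\beta_t]$. Join $(t,K)$ and $(t',K')$ if $t,t'$ are adjacent and $K\cap K'\ne\emptyset$. Give $(t,K)$ the bag $K$. Every edge of $G$ lies in one of these bags, and the nodes containing a given vertex form a connected set. As $G$ is connected, so is $\Theta$. It remains to show that $\Theta$ is acyclic.

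Fix an edge $e$ between $(t,K)$ and $(t',K')$, and let $S=K\cap K'$. Deleting $tt'$ splits the original tree into a $t$-side and a $t'$-side. Let $D$ be the set of vertices that occur in no bag on the $t$-side. Put $\omega(xy)=1$ if $xy$ joins $S$ to $D$, and $\omega(xy)=0$ otherwise.

Within a bag on the $t$-side, $\omega$ is zero. A bag on the $t'$-side is contained in $D\cup(\beta_t\cap\beta_{t'})$, and every neighbor of $S$ in $\beta_t\cap\beta_{t'}$ belongs to $S$. Within such a bag, therefore, $\omega(xy)=1_S(x)+1_S(y)$, where $1_S$ is the indicator of $S$. So $\omega$ sums to 0 on every cycle contained in a bag, and by Property 5 on every cycle. Hence $\omega(xy)=\sigma(x)+\sigma(y)$ for some map $\sigma$ into $\mathbb Z_2$.

For a node $(s,L)$ with $s$ on the $t$-side, $\sigma$ is constant on $L$. If $s$ is on the $t'$-side, $\sigma+1_S$ is constant on $L$. Color $(s,L)$ by this constant. Adjacent nodes on the same side share a vertex and have the same color. The ends of an edge over $tt'$ have different colors exactly when they share a vertex of $S$, that is, when the edge is $e$. So $e$ is the only edge with differently colored ends, and it lies on no cycle.

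Let $k$ bound the size of the bags of $\Theta$.

*Step 2: layering by depth.* For each $n\ge0$, take one node of $T_C$ for each component of the subgraph of $G$ induced by the terms of depth at least $n$. The node owns the terms of that component of depth exactly $n$. For $n>0$, its parent is the component for $n-1$ that contains it. The root owns the constants. The terms of an atom are pairwise adjacent, so they are owned by one node, or by a node and its parent.

Let $x,y$ have the same owner and depth $n$. They are joined by a path $P$ through terms of depth at least $n$. Let $P_x$ consist of the constants and a shortest path from $x$ to them, and define $P_y$ likewise. These three sets are connected and intersect pairwise. By the Helly property of subtrees, some bag of $\Theta$ meets all three.

This bag has diameter less than $k$ and meets $P$, so its terms have depth greater than $n-k$. Its terms in $P_x$ are thus within distance $k$ of $x$, and those in $P_y$ are within distance $k$ of $y$. So $x$ and $y$ are at distance at most $3k$.

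Every term outside the root is adjacent to a term owned by the parent of its owner, so $r=3k+1$ works. Since $G$ has bounded degree, the number of terms and of children of a node are bounded. ∎

### 4.3 Expressing the Splitting Property

Fix a format $(b,m)$ and an integer $r$. A *homomorphism between layered codes* is a map on owned terms that fixes constants and preserves atoms.

**Definition 6 (Local Homomorphism, Split Code).** A homomorphism between layered codes is *$r$-local* if terms with equal or adjacent owners are sent to terms whose owners are at distance at most $r$. A layered code $T$ is *$r$-split* if, for every layered code $T'$ of format $(b,m)$ such that $[T']$ is a model, every $r$-local homomorphism $T'\to T$ has an $r$-local section.

**Property 7 (Definability).** *The $r$-split layered codes of format $(b,m)$ are MSO-definable.*

*Proof.* An *address* is a sequence of at most $r$ moves, each going to the parent or to the $j$-th child. Let $\Gamma(T)$ be the directed graph with the same nodes and root as $T$, defined as follows. For each $i\le b$ and each address $\mu$ leading from $t$ to $t'$, there is an edge from $t$ to $t'$ labeled $(i,\mu)$. A vertex $t$ is labeled by the isomorphism type of its labeled neighborhood of radius $r^2+r+2$ in $T$. This graph is first-order definable in $T$. By (U), it suffices to express "$T$ is $r$-split" in the unfolding of $\Gamma(T)$.

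*Representing homomorphisms.* Let $h:T'\to T$ be $r$-local. For a node $u$ of $T'$, let $\nu(u)$ be the owner of the image of its first term. Then $\nu$ maps root to root, and adjacent nodes to nodes at distance at most $r$.

We draw $T'$ in the unfolding, starting at the root. The $i$-th child $u'$ of $u$ is reached by an edge $(i,\mu)$, where $\mu$ leads from $\nu(u)$ to $\nu(u')$. We decorate $u$ with its label in $T'$ and, for each of its terms, with an address and a number that locate the image relative to $\nu(u)$. There are finitely many decorations. Conversely, a decorated subtree describes a labeled tree and a map on its terms, provided it uses at most one edge for each index $i$ at each node and its addresses and numbers denote terms of $T$. So set quantifiers can range over all pairs $(T',h)$.

Consider the terms of $T'$ owned within distance $r$ of $u$. Their images are owned within distance $r^2+r$ of $\nu(u)$, at positions that can be read from the nearby edge labels and decorations. The vertex label at $u$ then tells us which images coincide, how their owners are related, and which atoms they satisfy. Hence it is first-order expressible that a decorated subtree describes a layered code and an $r$-local homomorphism. It is also expressible that $[T']$ is a model, since its terms are pairs of a node and a number.

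*Representing sections.* A *lift* of a node $t$ of $T$ chooses an $h$-preimage for each term owned by $t$, such that the owners of the chosen terms are pairwise within distance $r$. We record a lift at the owner of its first chosen term. Only boundedly many lifts can be recorded at one node, so a set of lifts is a tuple of sets of nodes.

Let $t'$ be a child of $t$. Lifts of $t$ and $t'$ are *compatible* if the owners of all their chosen terms are pairwise within distance $r$, and together they map the atoms in the label of $t'$ to $[T']$. This is first-order expressible, by the observation above.

An $r$-local section exists if and only if there is a set $Y$ of lifts such that:

1. $Y$ contains the lift of the root that fixes the constants, and the atoms in the root label of $T$ hold in $[T']$;
2. for each lift in $Y$ of a node $t$, and each child $t'$ of $t$, the set $Y$ contains a compatible lift of $t'$.

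Indeed, the restrictions of an $r$-local section form such a set. Conversely, from $Y$ we can choose one lift per node, from the root downwards. These conditions are in MSO, which concludes the proof. ∎

### 4.4 The Main Theorem

**Theorem 8.** *Let $\mathcal K$ be a connected KB, possibly with equality rules, that has a finitely universal model of bounded degree. Let $C$ be its core. The following are equivalent:*

1. *$\mathcal K$ has a finitely universal model of finite treewidth, of any degree;*
2. *$C$ has finite treewidth;*
3. *$C$ is regular;*
4. *$\mathcal K$ has a full blocked tree;*
5. *some KB with linear rules is query-equivalent to $\mathcal K$;*
6. *some gbts KB is query-equivalent to $\mathcal K$;*
7. *the MSO theory of $C$ is decidable.*

*When these conditions hold, $\{Q\mid\mathcal K\models Q\}$ is in NP.*

*Proof.* (2)⇒(3). Take $T_C$ and $r$ from Property 6, and let $(b,m)$ be the format of $T_C$. Every homomorphism from $T_C$ to a layered code is $r$-local. Indeed, terms with equal or adjacent owners in $T_C$ are joined by a path of length at most $r$, and each edge of its image changes the owner by at most one step.

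Structures of layered codes are locally finite. By Property 4 and the preceding observation, $T_C$ is $r$-split.

By Property 7, there is an MSO sentence stating that a tree is an $r$-split layered code of format $(b,m)$ whose structure is a model. It holds in $T_C$. By (R), it also holds in a regular tree $T$.

As $[T]$ is a locally finite model, Property 2 gives a homomorphism $h:T_C\to T$, which is $r$-local. Since $T$ is $r$-split, $h$ has a section $s$. Now $s\circ h$ is an endomorphism of $C$, hence an automorphism, so $h$ is injective. Together with $h\circ s=\mathrm{id}$, this shows that $h$ and $s$ are inverse isomorphisms. Thus $C\cong[T]$ is regular.

The implications (3)⇒(4)⇒(1) are immediate. Property 1 gives (4)⇒(5) and membership in NP. We have (5)⇒(6) because linear rules are gbts.

(1)⇒(2) and (6)⇒(2). In both cases, some structure $V$ of finite treewidth $k$ satisfies the same CQs as $C$. For (6), take a universal model of finite treewidth of the gbts KB, drop the additional predicates, and treat additional constants as variables.

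Let $E_1\subseteq E_2\subseteq\cdots$ be finite sets with union $C$. Each $E_n$ maps to $V$ by some $f_n$, and the finite image maps back to $C$. By Property 2, a subsequence of the compositions converges to an endomorphism of $C$, which is injective. So for each finite $E\subseteq C$, some $f_n$ is injective on the terms of $E$. Hence $E$ has treewidth at most $k$, and so does $C$.

(3)⇒(7) follows from (R). For (7)⇒(2), note that the primal graph is definable in $C$. A graph of bounded degree with a decidable MSO theory has finite treewidth, by results of Seese and Courcelle (see Kuske & Lohrey, 2005). ∎

## 5 An Algorithm for Bounded Derivations

We return to arbitrary equality-free KBs. Say that $\mathcal K$ has a *bounded derivation* if the result of some derivation is a model of finite treewidth. This covers every KB for which some fair oblivious, Skolem or restricted chase sequence has bounded treewidth. In particular, it covers bts as defined by Rudolph et al. (2014). Here universality can be certified inside the model, by recording the rule applications.

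We treat the variables of $F$ as constants. This affects no derivation, and they can be turned back into variables at the end by adding them as slots to every node.

We also split each head into its *pieces*, the classes of atoms connected through existential variables, and make one rule per piece. The new rule set is equivalent, and every result of a derivation remains one. For each resulting rule $R$ with frontier $\mathbf y$ and a non-empty tuple $\mathbf z$ of existential variables, take a fresh predicate $W_R$. We say that $W_R(\mathbf y,\mathbf z)$ *creates* $\mathbf z$.

**Definition 7 (Certified Model).** A *certified model* is a model $I$ together with a set $W$ of $W_R$-atoms such that:

1. each atom of $W$ creates pairwise distinct variables, and no variable is created by two atoms;
2. $I$ is the least set $X\supseteq F$ that is closed in the following sense. Let $\pi$ assign terms to the variables of a rule $R$ and map its body to $X$. If $R$ has no existential variable, or if $\pi(W_R(\mathbf y,\mathbf z))\in W$, then $\pi$ maps the head to $X$.

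**Property 9.** *If $(I,W)$ is a certified model, then $I$ is the result of a derivation, hence universal. Moreover, $\mathcal K$ has a bounded derivation if and only if it has a certified model with $I\cup W$ of finite treewidth.*

*Proof.* List the closure steps that produce $I$ from $F$ in a sequence, omitting those that add nothing. Each atom of $W$ is then used at most once. Every variable present at a given stage was created by an atom already used. By Condition 1, the variables created in the next step are fresh. So the sequence is a derivation.

Conversely, let $I$ be the result of a bounded derivation, and let $W$ record its rule applications. Then $(I,W)$ is a certified model. Take a tree decomposition of $I$ of finite width. To each bag containing a variable $z$, add all arguments of the atom that creates $z$. The width stays finite, and every atom of $W$ is covered.

The variables created by one application form a connected set in $I$, and each frontier term is adjacent to one of them, because the head is a single piece. So the bags containing any given term still form a connected set. ∎

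**Theorem 10.** *There is an algorithm that, given an equality-free KB $\mathcal K$, halts exactly when $\mathcal K$ has a bounded derivation. It then outputs a full blocked tree whose structure is a universal model. For each such $\mathcal K$, the set $\{Q\mid\mathcal K\models Q\}$ is in NP.*

*Proof.* Condition 1 and being a model are first-order properties. Condition 2 says that $I$ is closed and has no closed proper subset containing $F$, which quantifies over sets of atoms. So for each $m$ we can compute an MSO sentence defining the binary codes of width $m$ of certified models.

Test these sentences for $m=1,2,\dots$ using (R). By Property 9, one of them is satisfiable exactly when $\mathcal K$ has a bounded derivation. In that case, compute a regular tree satisfying it and erase the $W_R$-atoms. The coded structure is universal by Property 9. The last claim follows from Property 1. ∎

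## 6 Non-Computability for Universal Models of Finite Treewidth

We now replace the chains of Example 1 by computations. Fix a Turing machine $\mathcal M$ whose halting problem on inputs $u\in\{0,1\}^+$ is undecidable. The language
$$L=\{u\,\square^j\mid \mathcal M\text{ does not halt on }u\text{ within }j\text{ steps}\}$$
is in polynomial time. It is therefore defined by a Datalog program $\Pi$ on words given by a successor relation, predicates for the first and last positions, and one predicate per letter (Papadimitriou, 1985).

We add a first argument $r$ to every atom of $\Pi$. We call its input predicates $\mathit{succ}$, $\mathit{last}$ and $A'$, for $A\in\{\mathit{first},\mathit{zero},\mathit{one},\mathit{blank}\}$, and its goal $\mathit{done}(r)$. Let $\mathcal R_{\mathcal M}$ contain $\Pi$ and the following rules:

1. $\mathit{test}(x)\to\mathit{job}(r,x)\wedge\mathit{copy}(r,r,x)\wedge\mathit{last}(r,r)$;
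2. $\mathit{copy}(r,s,x)\wedge\mathit{next}(y,x)\to\mathit{copy}(r,t,y)\wedge\mathit{succ}(r,t,s)$;
3. $\mathit{copy}(r,s,x)\wedge A(x)\to A'(r,s)$, for each $A$;
4. $\mathit{succ}(r,t,s)\to\mathit{less}(r,t,s)$ and $\mathit{less}(r,t,s)\wedge\mathit{less}(r,s,s')\to\mathit{less}(r,t,s')$;
5. $\mathit{less}(r,t,s)\wedge\mathit{copy}(r,t,x)\wedge\mathit{copy}(r,s,x)\to\mathit{done}(r)$;
6. $\mathit{job}(r,x)\wedge\mathit{done}(r)\to\mathit{ok}(x)$ and $\mathit{job}(r,x)\wedge\mathit{ok}(x)\to\mathit{done}(r)$;
7. $\mathit{ok}(x)\to\mathit{next}(x,y)\wedge\mathit{blank}(y)\wedge\mathit{test}(y)$.

The predicates written with first argument $r$ are the *work predicates*. All their positions are *work positions*, except the last ones of $\mathit{job}$ and $\mathit{copy}$. Let $w$ be a constant. For each work predicate $p$ and each of its work positions $i$, we finally add:

8. $\mathit{done}(v_1)\wedge p(v_1,\dots,v_n)\to p(v_1,\dots,v_{i-1},w,v_{i+1},\dots,v_n)$.

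Thus a job copies the word that precedes its term and runs $\Pi$ on the copy. If $\Pi$ accepts, the word is extended and the copy becomes redundant. Rule 5 deals with cycles in the initial fact.

**Property 11.** *For every fact $F$, the KB $(F,\mathcal R_{\mathcal M})$ has a universal model of finite treewidth.*

*Proof.* Let $I$ be the Skolem chase, in which each rule is applied once for each image of its frontier. Let $T_0$ consist of $w$ and the terms of $F$. Call the variables created by Rule 7 *path variables*, and those created by Rules 1 and 2 *cells*. The *parameter* of a cell is the value of $r$ in the application that created it. It is a term of $T_0$ or a cell created by Rule 1. A term $r$ is *done* if $\mathit{done}(r)\in I$.

Induction on the derivation gives two invariants:

- Cells occur only in work positions, and path variables never do.
- If a cell occurs in an atom, the first argument of that atom is the parameter of the cell, or it is $w$ and $w$ is done.

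Let $\varphi$ send each cell whose parameter is done to $w$, and fix all other terms. If an atom contains a term moved by $\varphi$, its first argument is done. Its image is then obtained by applying Rule 8 repeatedly, treating the first position last. So $\varphi$ is an idempotent endomorphism, and $\varphi(I)$ is a universal model.

The path variables form at most $|T_0|$ paths. On each of them, only the last term can fail to satisfy $\mathit{ok}$. By Rule 6, only finitely many parameters are not done.

Let $r$ be one of them. Its cells arise by Rule 2 from finitely many initial $\mathit{copy}$-atoms, following $\mathit{next}$ backwards. From any term, only finitely many terms are reachable in this way. By Rule 5, no chain of such applications visits a term twice. So $r$ has finitely many cells.

Hence $\varphi(I)$ has finitely many terms other than path variables. Two distinct path variables share an atom only if they are consecutive. Adding all other terms to every bag of a tree decomposition of the paths gives finite width. ∎

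For $u\in\{0,1\}^+$, let $F_u$ be a $\mathit{next}$-path of constants that spells $u$. Its first constant satisfies $\mathit{first}$, and its last constant $c$ satisfies $\mathit{test}$.

**Theorem 12.** *The rule set $\mathcal R_{\mathcal M}$ admits a universal model of finite treewidth for every fact. However:*

1. *no computable function of $u$ bounds the least treewidth of a finitely universal model of $(F_u,\mathcal R_{\mathcal M})$;*
2. *no algorithm computes a full blocked tree for $(F_u,\mathcal R_{\mathcal M})$ from $u$;*
3. *there is no equality-free rule set $\mathcal R'$ such that, for every $u$, the KB $(F_u,\mathcal R')$ has a bounded derivation and is query-equivalent to $(F_u,\mathcal R_{\mathcal M})$.*

*Proof.* The first sentence is Property 11. In the Skolem chase of $F_u$, let $c=x_0,x_1,\dots$ be the $\mathit{next}$-path starting at $c$, and let $r_j$ be created by Rule 1 for $x_j$. The cells with parameter $r_j$ spell $u\,\square^j$.

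The atom $\mathit{job}(w,x_j)$ can appear only after $\mathit{done}(r_j)$, so the same holds for $\mathit{ok}(x_j)$. Rule 5 never applies to $r_j$. The first derivation of $\mathit{done}(r_j)$ must therefore come from $\Pi$. Hence $x_{j+1}$ exists exactly when $u\,\square^j\in L$.

If $\mathcal M$ does not halt on $u$, every model thus has an infinite $\mathit{next}$-walk from $c$. If it halts, the lengths of such walks are bounded in every finitely universal model.

(1) Suppose we could compute a bound $k$. Then $\mathcal M$ halts on $u$ exactly when some model with a binary code of width $k+1$ has no infinite $\mathit{next}$-walk from $c$. This is an MSO condition, so halting would be decidable by (R).

(2) A full blocked tree provides such a bound.

(3) By Theorem 10, we could compute a full blocked tree for $(F_u,\mathcal R')$. Its structure has $\mathit{next}$-walks from $c$ of unbounded length exactly when $\mathcal M$ does not halt on $u$. A pushdown automaton can follow these walks, keeping the current branch of the code on its stack and the current slot or constant in its state. Their lengths therefore form an effectively context-free unary language. Finiteness of such a language is decidable, a contradiction. ∎

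## 7 Related Work

### 7.1 Variants of bts

Lyon and Rudolph (2023) characterize gbts through derivation graphs and extend it to weakly greedy sets. Their classes still require greedy derivations. Baget et al. (2023) compare treewidth bounds on the restricted chase, on the core chase and on universal models, and they show that finitely universal models suffice for decidability. Feller, Lyon, Ostropolski-Nalewaja, and Rudolph (2023) develop a general framework based on countermodels of finite width. These last two works decide queries individually and do not provide one finite representation for all queries.

Ostropolski-Nalewaja and Thomazo (2026) show that bts rule sets are not finitely controllable, so finite models cannot take the place of blocked trees. Larroque and Manière (2026) prove that membership in bts remains undecidable within a class that has decidable entailment. Theorem 12 concerns a different problem, since membership is known in advance.

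### 7.2 Muller–Schupp Theorems

The closest predecessor of Theorem 8 is due to Gray, Silva, and Szakács (2022). They show that tree-like Schützenberger graphs of finitely presented inverse monoids are context-free. Those graphs are deterministic, so each vertex is named by a word. In a core of existential rules, witnesses need not be unique, and a term may become redundant only because of distant atoms. We use the splitting property in place of determinism.

Step 1 of Property 6 is an infinite-graph counterpart of the bounds on connected treewidth by Diestel and Müller (2018) and Hamann and Weißauer (2016). Step 2 uses the layering construction known from work on tree-length (Dourisboure & Gavoille, 2007). Obtaining regular structures from Rabin's theorem is standard (Courcelle, 1989). What is needed here is an MSO condition that guarantees universality.

### 7.3 Flooding

Rule 8 makes a computation redundant by saturating a single term. This device comes from work on chase termination (Gogacz & Marcinkowski, 2014; Bourgaux, Carral, Krötzsch, Rudolph, & Thomazo, 2021). We apply it to each of infinitely many finite computations separately.

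## 8 Conclusion

For connected KBs with a finitely universal model of bounded degree, finite treewidth gives no more expressive power than greediness, even if every chase sequence has infinite treewidth. For arbitrary equality-free KBs, one bounded derivation suffices to compute a full blocked tree. Both statements concern individual KBs: the equivalent linear rules depend on the fact. Under the widest definition of bts, full blocked trees cannot be computed from the fact.

We leave open whether every KB with a universal model of finite treewidth has a full blocked tree. The obstacle to our method is a term of unbounded degree. Through such a term, a homomorphism can send nearby terms to distant nodes of a code, and Property 7 no longer applies.

## References

Baget, J.-F., Mugnier, M.-L., & Rudolph, S. (2023). Bounded treewidth and the infinite core chase: Complications and workarounds toward decidable querying. *PODS*.

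Bourgaux, C., Carral, D., Krötzsch, M., Rudolph, S., & Thomazo, M. (2021). Capturing homomorphism-closed decidable queries with existential rules. *KR*.

Calì, A., Gottlob, G., & Kifer, M. (2013). Taming the infinite chase: Query answering under expressive relational constraints. *JAIR*, 48.

Courcelle, B. (1989). The monadic second-order logic of graphs II: Infinite graphs of bounded width. *Mathematical Systems Theory*, 21.

Courcelle, B., & Walukiewicz, I. (1998). Monadic second-order logic, graph coverings and unfoldings of transition systems. *Annals of Pure and Applied Logic*, 92.

Diestel, R., & Müller, M. (2018). Connected tree-width. *Combinatorica*, 38.

Dourisboure, Y., & Gavoille, C. (2007). Tree-decompositions with bags of small diameter. *Discrete Mathematics*, 307.

Feller, T., Lyon, T. S., Ostropolski-Nalewaja, P., & Rudolph, S. (2023). Decidability of querying first-order theories via countermodels of finite width. arXiv:2304.06348.

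Gogacz, T., & Marcinkowski, J. (2014). All-instances termination of chase is undecidable. *ICALP*.

Gray, R. D., Silva, P. V., & Szakács, N. (2022). Algorithmic properties of inverse monoids with hyperbolic and tree-like Schützenberger graphs. *Journal of Algebra*, 611.

Hamann, M., & Weißauer, D. (2016). Bounding connected tree-width. *SIAM Journal on Discrete Mathematics*, 30.

Kuske, D., & Lohrey, M. (2005). Logical aspects of Cayley-graphs: The group case. *Annals of Pure and Applied Logic*, 131.

Larroque, L., & Manière, Q. (2026). Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this. arXiv:2605.12349.

Lyon, T. S., & Rudolph, S. (2023). Derivation-graph-based characterizations of decidable existential rule sets. arXiv:2307.08481.

Muller, D. E., & Schupp, P. E. (1985). The theory of ends, pushdown automata, and second-order logic. *Theoretical Computer Science*, 37.

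Ostropolski-Nalewaja, P., & Thomazo, M. (2026). Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461.

Papadimitriou, C. H. (1985). A note on the expressive power of Prolog. *Bulletin of the EATCS*, 26.

Rabin, M. O. (1969). Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS*, 141.

Rabin, M. O. (1972). *Automata on Infinite Objects and Church's Problem*. AMS.

Rudolph, S., Thomazo, M., Baget, J.-F., & Mugnier, M.-L. (2014). Worst-case optimal query answering for greedy sets of existential rules and their subclasses. arXiv:1412.4485.

Thomassen, C. (1989). Configurations in graphs of large minimum degree, connectivity, or chromatic number. *Annals of the New York Academy of Sciences*, 555.
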